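# How Much Weighting Can Signed-Rank Regression Tolerate? A Sharp Threshold of Three for Wilcoxon Scores

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted signed-rank regression and its Lasso multiply each absolute residual by a rank score and by a weight that discounts high-leverage points. We ask how unequal the weights may be. We study global minimizers in fixed dimension, with a fixed weight function and symmetric, strictly unimodal errors of finite mean. For Wilcoxon scores and at least two predictors, the estimator is consistent for all integrable nondegenerate designs if and only if the largest weight is at most three times the smallest. The constant does not depend on the error density. We also find the exact distribution-free threshold for piecewise smooth scores that are convex, or concave and zero at the origin. For Wilcoxon scores and square-integrable designs, we obtain the limit law below the threshold and show that the influence function is unbounded. Finally, with nonconstant weights and deterministic, polynomially small tuning parameters, the Wilcoxon version of the Lasso retains every conditionally continuous predictor with probability tending to one.

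**Keywords** Consistency • Leverage weights • Wilcoxon scores • Influence function • Adaptive Lasso

## 1 Introduction

Rank scores protect a regression fit against outlying responses, and weights are the usual protection against outlying predictors. Hössjer (1994) studied the unweighted signed-rank dispersion, and Bindele and Abebe (2012) added leverage weights to it. Abebe and Bindele (2016) penalized the resulting weighted signed-rank (WSR) dispersion. They state consistency and an oracle property for any positive continuous weight, and bounded influence for a weight based on the Mahalanobis distance.

Weights and ranks interact, however. Moving the fit away from a lightly weighted observation costs little. It also raises that observation's rank, which lowers the ranks of heavily weighted observations. The dispersion can therefore reward a bad fit. We determine when this happens.

The effect is absent from the weighted Wilcoxon criteria of Sievers (1983), Naranjo and Hettmansperger (1994) and Wang and Li (2009), which weight pairs and are convex. Tu et al. (2026) analyze nonconvex rank dispersions, but theirs are unweighted and continuous. Černý et al. (2019) study the computation of discontinuous rank objectives. We know of no earlier necessary and sufficient condition on the weights.

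Consider the model

$$y_i=x_i'\beta_0+e_i,\qquad 1\le i\le n,$$

where the pairs $(x_i,e_i)$ are i.i.d., $e_i$ is independent of $x_i\in\mathbb R^d$, and $\beta_0$ is interior to $\mathscr B=[-B,B]^d$. Let $w:\mathbb R^d\to(0,1]$ be continuous. Put $w_i=w(x_i)$, $\bar w=Ew(x)$ and $z_i(\beta)=y_i-x_i'\beta$, and let $R_i(\beta)$ be the rank of $|z_i(\beta)|$. The WSR dispersion and its penalized version are

$$D_n(\beta)=\sum_{i=1}^n w_i\,\varphi\Big(\frac{R_i(\beta)}{n+1}\Big)|z_i(\beta)|,\qquad Q(\beta)=D_n(\beta)+n\sum_{j=1}^d\lambda_j|\beta_j|. \tag{1}$$

Ties are broken so as to make $D_n$ smallest. Then $D_n$ is lower semicontinuous and minimizers exist.

Let $\tilde\beta_n$ minimize $D_n$ on $\mathscr B$. A *WSR estimator* is any minimizer $\hat\beta_n$ of $Q$ on $\mathscr B$, with one of two kinds of tuning:

- deterministic $\lambda_j\ge0$ tending to zero, which includes $\tilde\beta_n$ itself;
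- the AIC or BIC rule $\lambda_j=c_n/(n|\tilde\beta_{nj}|)$ of Abebe and Bindele (2016), where $c_n=1$ or $\log n$ and $\infty\cdot0=0$.

Comparing $Q(\hat\beta_n)$ with $Q(\tilde\beta_n)$ gives, in both cases,

$$D_n(\hat\beta_n)\le \min D_n+o(n). \tag{2}$$

*Remark 1.* In (1) each weight stays with its own observation. Equation (2.4) of Abebe and Bindele (2016) is written with order statistics, but their equation (2.5), their algorithm and their reduction to weighted LAD all require this reading. Under it, Theorems 1, 2 and 4 below contradict their Lemma 2.1 and Theorems 2.1 and 2.2. Constant weights and constant scores are not affected.

## 2 Asymptotics

The following assumptions are in force throughout.

$(I_1)$ $E|x|<\infty$, and $P(x'u=0)<1$ for all $u\ne0$.

$(I_2)$ The error density $f$ is symmetric, absolutely continuous and strictly decreasing on $[0,\infty)$, and $E|e|<\infty$.

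$(I_3)$ The score $\varphi:[0,1]\to[0,\infty)$ is continuous, nondecreasing, nonconstant, and $C^1$ on each of finitely many closed intervals covering $[0,1]$.

Wilcoxon scores correspond to $\varphi(u)=u$. Let $G$ and $g=2f$ be the distribution function and density of $|e|$, and let $K_\delta$ be the distribution function of $|e-x'\delta|$. The population dispersion at $\beta_0+\delta$ is

$$D(\delta)=E\big[w(x)\,|e-x'\delta|\;\varphi\big(K_\delta(|e-x'\delta|)\big)\big].$$

Integrals without limits are over $(0,\infty)$.

### 2.1 Consistency

Define

$$\theta(w)=\frac{\sup w}{\inf w}\in[1,\infty],\qquad \rho=\inf_u\frac{\varphi(u)}{u\,\varphi'(u)}\in[0,\infty),$$

where $u$ ranges over the points of $(0,1)$ at which $\varphi'$ is continuous and positive. Call $w$ *safe for $f$* if, for every design satisfying $(I_1)$, every WSR estimator converges to $\beta_0$ almost surely.

**Theorem 1.** *Let $d\ge2$.*

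*(a) For Wilcoxon scores and any fixed $f$, the weight $w$ is safe for $f$ if and only if $\theta(w)\le3$.*

*(b) Let $\varphi$ be convex, or concave with $\varphi(0)=0$. Then $w$ is safe for every $f$ if and only if $\theta(w)\le1+2\rho$. In the concave case this threshold equals 3.*

*(c) For any score, $\theta(w)\le1+\rho$ is sufficient and $\theta(w)\le 1+2\rho$ is necessary for $w$ to be safe for every $f$.*

*In each necessity statement, the counterexample has a bounded, compactly supported design density, and $\liminf|\hat\beta_n-\beta_0|>0$ almost surely.*

For example, the threshold is $1+2/p$ for $\varphi(u)=u^p$ with $p\ge1$. It is 3 for every Winsorized Wilcoxon score $\min(u,u_0)$.

The next result applies to a given design. Set

$$\zeta=\int\varphi(G)(-g')\,dr,\qquad \kappa=\int r\,g\,\varphi'(G)(-g')\,dr .$$

Both constants are positive and finite. For Wilcoxon scores, integration by parts gives

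$$\zeta=\int g^2\,dr=2\kappa\quad\text{for every } f. \tag{3}$$

**Theorem 2.** *Suppose that, for some $u\in\mathbb R^d$,*

$$\Big(1+\frac\zeta\kappa\Big)E[w(x)(x'u)^2]<\bar w\,E(x'u)^2\le\infty . \tag{4}$$

*Then every WSR estimator satisfies $\liminf|\hat\beta_n-\beta_0|>0$ almost surely. For Wilcoxon scores, the factor $1+\zeta/\kappa$ equals 3.*

### 2.2 Asymptotic Normality and Selection

This subsection concerns Wilcoxon scores. Put

$$A=\kappa\,\big\{3E[w(x)xx']-\bar w\,E[xx']\big\}.$$

$(I_4)$ $E|x|^2<\infty$, $A$ is positive definite, and $0$ is the only minimizer of $D$ on $\mathscr B-\beta_0$.

**Theorem 3.** *For Wilcoxon scores, $(I_4)$ holds whenever $E|x|^2<\infty$ and $\theta(w)\le3$. Under $(I_4)$,*

$$\sqrt n(\tilde\beta_n-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^nA^{-1}\psi(x_i,e_i)+o_P(1),$$

*where*

$$\psi(x,e)=x\operatorname{sgn}(e)\big\{w(x)G(|e|)+(w(x)-\bar w)\,|e|\,g(|e|)\big\}.$$

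*The normal limit is nonsingular. Moreover, $\sup_e|\psi(x,e)|\ge c|x|$ for some $c>0$ and all $x$, so the influence function $A^{-1}\psi$ is unbounded for every such weight.*

The second term in $\psi$ comes from the jumps of $D_n$, which occur when observations of different weights exchange ranks. These jumps also prevent exact zeros.

**Theorem 4.** *Take Wilcoxon scores. Suppose that $w(x)$ is not almost surely constant, and that the conditional law of the $j$th predictor given the others has no atoms.*

*(a) If the tuning parameters are deterministic and $\lambda_j=O(n^{-\epsilon})$ for some $\epsilon>0$, then $P(\hat\beta_{nj}=0)\to0$, whatever $\beta_0$ is.*

*(b) If $(I_4)$ holds, $\beta_{0j}=0$, and the AIC or BIC rule is used, then*

$$P\big(\hat\beta_{nk}=0\text{ for all $k$ with }\beta_{0k}=0\big)\to0 .$$

The proofs are in the Appendix.

## 3 Practical Considerations

### 3.1 Mahalanobis Weights

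The weight recommended by Abebe and Bindele (2016) has the form

$$w(x)=\min\Big\{1,\frac{\eta}{(x-\mu)'C^{-1}(x-\mu)}\Big\}. \tag{5}$$

We treat $\mu$ and the positive definite matrix $C$ as fixed. Here $\theta(w)=\infty$ and $w(x)|x|^2$ is bounded. By Theorem 2, the estimator is inconsistent for every design with $E|x|^2=\infty$, whatever the score and the error density.

### 3.2 The One-Pass Algorithm

For computation, Abebe and Bindele (2016) replace $R_i(\beta)$ in $Q$ by $R_i(\tilde\beta_n)$ and solve the resulting convex problem with AIC or BIC tuning. The solution $\check\beta_n$ need not minimize $Q$, and Theorem 4 does not apply to it. It does inherit the inconsistency.

**Proposition 1.** *Assume (4). Almost surely, if $\liminf|\tilde\beta_{nk}|>0$ for all $k$ with $\beta_{0k}\neq0$, then $\liminf|\check\beta_n-\beta_0|>0$.*

## 4 Examples

### 4.1 A Contaminated Normal Design

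Scenario 2 of Abebe and Bindele (2016) has $d=8$, normal errors and

$$x\sim(1-\epsilon)N(0,V)+\epsilon N(5\cdot\mathbf 1,V),\qquad V_{ik}=0.5^{|i-k|}.$$

Take Wilcoxon scores and the weight (5), with $\mu=0$, $C=V$ and $\eta=\chi^2_{8,0.95}<15.51$. We have $\mathbf 1'V^{-1}\mathbf 1=10/3$. For $u=V^{-1}\mathbf 1/\sqrt{10/3}$, the Cauchy–Schwarz inequality gives $w(x)(x'u)^2\le\eta$. Hence

$$3E[w(x)(x'u)^2]\le3(1+14.51\epsilon),\qquad \bar wE(x'u)^2\ge0.95(1-\epsilon)(1+250\epsilon/3).$$

The second bound exceeds the first at $\epsilon=0.08$ and at $\epsilon=0.3$, and their difference is concave. The estimator is therefore inconsistent for all $\epsilon\in[0.08,0.3]$, although every observation follows the regression model.

### 4.2 A Spurious Coefficient of Fixed Size

Take any score, the weight (5) with $\mu=0$ and $C=I$, and $\beta_{0d}=0$. Fix $0<\epsilon<1$. With probability $1-\epsilon$, let $x$ be uniform on $\{|x|^2\le\eta\}$. Otherwise let $x=(0,\dots,0,T)'$.

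For large $T$, (4) holds in the last coordinate direction, so $\min D<D(0)$ by Lemma 2 below. When $\delta_d=0$, inequality (11) applies with $\Delta=0$ and gives $D(\delta)\ge D(0)$. Thus no minimizer of $D$ has $\delta_d=0$, and Lemma 1 yields $\liminf|\hat\beta_{nd}|>0$ almost surely. No threshold tending to zero removes this irrelevant predictor.

## 5 Discussion

Bounding influence by downweighting calls for weights that tend to zero, whereas consistency for all designs allows only a bounded range of weights. For Wilcoxon scores that range is a factor of three.

Apart from diagonal terms and normalization, the Wilcoxon WSR dispersion sums $\max(|z_i|,|z_k|)$ over pairs, using the weight of whichever residual is larger. The pair weights of Sievers (1983) suggest instead

$$\sum_{i<k}w_iw_k\max(|z_i|,|z_k|)=\tfrac12\sum_{i<k}w_iw_k\big(|z_i+z_k|+|z_i-z_k|\big).$$

This is a convex weighted $L_1$ criterion. Its mean is uniquely minimized at $\beta_0$ for every $w$, because $e_1\pm e_2$ has unique median zero.

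For scores outside Theorem 1(b), we have only located the threshold between $1+\rho$ and $1+2\rho$. We have not treated estimated weights, or estimators defined as roots of weighted signed-rank equations.

## Appendix

For $s\ge0$, let $G_s$ and $g_s(r)=f(r-s)+f(r+s)$ be the distribution function and density of $|e-s|$. Put

$$k_s(r)=f(r-s)-f(r+s),\qquad \Delta_s=G-G_s=\int_0^sk_\sigma\,d\sigma .$$

Both functions are positive for $r,s>0$. With $S=|x'\delta|$ we have $K_\delta=EG_S$. Unimodality gives $|t|f(t)\le1/2$ and

$$rg\le G,\qquad rk_s\le rg_s\le1+sf(0),\qquad \int k_s\,dr=G(s)\le2f(0)s. \tag{6}$$

### Lemmas

**Lemma 1.** *The function $D$ is continuous, and $D_n(\beta_0+\delta)/n\to D(\delta)$ uniformly on $\mathscr B-\beta_0$, almost surely. Consequently, every limit point of $\hat\beta_n-\beta_0$ minimizes $D$ on that set.*

*Proof.* Almost surely, at every $\beta$ at most $2d$ observations are involved in ties. Otherwise the vector of some $d+1$ linearly independent forms $e_i\pm e_k$ would lie in a subspace of dimension at most $d$ determined by the predictors, which has probability zero.

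The sets $\{|e-x'\delta|\le r\}$ form a VC class. Hence $R_i/(n+1)-K_\delta(|z_i|)\to0$ almost surely, uniformly in $i$ and $\delta$. The integrand defining $D$ is continuous in $\delta$ and has an integrable envelope. Since $\varphi$ is Lipschitz, the uniform law of large numbers proves the first assertion. The second follows from (2). ∎

**Lemma 2.** *If $E[w(x)(x'u)^2]<\infty$, then*

$$\lim_{t\to0}\frac{2\{D(tu)-D(0)\}}{t^2}=(\zeta+\kappa)E[w(x)(x'u)^2]-\kappa\bar wE(x'u)^2\in[-\infty,\infty).$$

*For Wilcoxon scores and $E|x|^2<\infty$, we have $D(\delta)-D(0)=\frac12\delta'A\delta+o(|\delta|^2)$.*

*Proof.* Write $D(\delta)=\int r\varphi(K_\delta)\,d(\bar wG-E[w\Delta_S])$ and integrate by parts. The boundary term vanishes because $E|e-x'\delta|<\infty$. We obtain

$$\begin{aligned}D(\delta)-D(0)={}&\int E[w\Delta_S]\,\{\varphi(K_\delta)+rK_\delta'\,\varphi'(K_\delta)\}\,dr\\&-\bar w\int E[\Delta_S]\;\Big\{rg\int_0^1\varphi'(G-vE\Delta_S)\,dv\Big\}\,dr .\end{aligned}\tag{7}$$

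By (6), the two factors in braces are nonnegative and uniformly bounded for small $\delta$. As $\delta\to0$, they converge almost everywhere to $\varphi(G)+rg\varphi'(G)$ and $rg\varphi'(G)$.

Since $f'$ is integrable, $k_s/s\to-g'$ in $L^1$, and so $\Delta_s/s^2\to-g'/2$ in $L^1$. Also $\|\Delta_s\|_1\le f(0)s^2$. Dominated convergence in (7) proves both claims when the second moments are finite.

If $E(x'u)^2=\infty$, bound $E\Delta_S$ below by $E[\Delta_S1\{|x|\le T\}]$. Then let $t\to0$, and afterwards $T\to\infty$. ∎

The sharp constant comes from the next two inequalities. The pointwise bound $rg\le G$ would give them with 1 in place of 2.

**Lemma 3.** *For all $s\ge0$ and $0\le a\le\infty$,*

$$\int_0^\infty G(r\wedge a)\,\Delta_s\,dr\ge2\int_0^a rg\,\Delta_s\,dr, \tag{8}$$

$$\int_a^\infty G\,\Delta_s\,dr\ge2\int_a^\infty rg\,\Delta_s\,dr . \tag{9}$$

*Proof.* We use Wintner's theorem: a convolution of symmetric unimodal densities is symmetric and unimodal (see Dharmadhikari and Joag-Dev 1988).

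For (8), it suffices to treat $k_s$ in place of $\Delta_s$. Let $h=(f1_{[-a,a]})*f$. By Fubini's theorem and unimodality of $h$,

$$\int G(r\wedge a)k_s\,dr=\int_{-s}^sh(t)\,dt\ge2s\,h(s).$$

The function $f(r)f(r-s)$ is symmetric about $s/2$, and the center of $[-a,a]$ is at most $s/2$. Therefore

$$2\int_0^a rg\,k_s\,dr=4\int_{-a}^a rf(r)f(r-s)\,dr\le2s\,h(s).$$

This proves (8).

For (9), we first record a bilinear form of the case $a=0$. Let $f_1,f_2\ge0$ be bounded, compactly supported, symmetric and unimodal. Define $G^i,g^i,k^i_s$ from $f_i$ by the same linear formulas as for $f$, and now let $h=f_1*f_2$. Substituting $r\mapsto s-r$ in one term shows that

$$\int_{\mathbb R}r\{f_1(r)f_2(r-s)+f_2(r)f_1(r-s)\}\,dr=s\,h(s).$$

The two identities used for (8) then give

$$\int\{(G^1-2rg^1)k^2_s+(G^2-2rg^2)k^1_s\}\,dr=2\int_{-s}^sh(t)\,dt-4s\,h(s)\ge0. \tag{10}$$

Now use Khinchine's representation $f=\int\frac121_{(-b,b)}\,\nu(db)$, where $\nu(db)=-g'(b)\,db$. For the component indexed by $b$, the functions $G-2rg$ and $2\Delta_s$ become

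$$\chi_b(r)=\begin{cases}-r,&r<b,\\ b,&r>b,\end{cases}\qquad T_b(r)=\big(\min(s,r+b)-|r-b|\big)_+ .$$

Thus

$$\int_a^\infty(G-2rg)\Delta_s\,dr=\frac14\iint\!\int_a^\infty q_{bc}(r)\,dr\;\nu(db)\,\nu(dc),\qquad q_{bc}=\chi_bT_c+\chi_cT_b .$$

Integrating (10) over the shift gives $\int q_{bc}\,dr\ge0$.

Let $b\le c$. Clearly $q_{bc}\le0$ on $(0,b)$ and $q_{bc}\ge0$ on $(c,\infty)$. On $(b,c)$,

$$\frac{q_{bc}(r)}{br}=\omega\Big(\frac{s-c}r\Big)-\omega\Big(\frac{s-r}b\Big),\qquad \omega(t)=\big(\min(1+t,2)\big)_+ .$$

If $s\le c$, the right side is nondecreasing in $r$. If $s>c$, it is nonpositive, since $(s-c)/r\le(s-r)/b$. In either case $q_{bc}$ is nonpositive up to some point and nonnegative after it. Its total integral is nonnegative, so all its tail integrals are nonnegative. This proves (9). ∎

### Proofs of the Consistency Results

*Proof of Theorem 2.* By Lemma 2, $D(tu)<D(0)$ for small $t\ne0$. Since $\beta_0$ is interior, Lemma 1 applies. ∎

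*Proof of Theorem 1.* A concave score with $\varphi(0)=0$ satisfies $\varphi(u)\ge u\varphi'(u)$, and the ratio tends to 1 as $u\to0$. Hence $\rho=1$ for these scores, which include Wilcoxon scores.

**Sufficiency.** Multiplying $w$ by a constant does not change the minimizers of $D$. We may therefore write $w=1+cv$ with $0\le v\le1$ almost surely. For now $c\ge0$ is arbitrary. Fix $\delta\ne0$ and put

$$\bar v=Ev,\quad H_1=E[vG_S],\quad H_0=E[(1-v)G_S],\quad \Delta=E[(1-v)\Delta_S].$$

Then $H_1\le\bar vG$ and $K_\delta=H_0+H_1\le H_0+\bar vG=G-\Delta$. With $\Phi(u)=\int_0^u\varphi$,

$$D(\delta)=\int\{\Phi(1)-\Phi(K_\delta)\}\,dr+c\int r\,\varphi(H_0+H_1)\,dH_1 .$$

The last integral equals

$$\int_0^{\bar v}H_1^{-1}(u)\;\varphi\big(u+H_0(H_1^{-1}(u))\big)\,du,$$

which is nondecreasing in $H_1^{-1}$. So neither term of $D(\delta)$ increases when $H_1$ is replaced by $\bar vG$. It follows that

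$$\begin{aligned}D(\delta)-D(0)&\ge\int\{\Phi(G)-\Phi(G-\Delta)\}\,dr-c\bar v\int rg\,\{\varphi(G)-\varphi(G-\Delta)\}\,dr\\&=\int_0^1(X_t-c\bar v\,Y_t)\,dt,\end{aligned}\tag{11}$$

where

$$F_t=G-t\Delta,\qquad X_t=\int\Delta\,\varphi(F_t)\,dr,\qquad Y_t=\int\Delta\,rg\,\varphi'(F_t)\,dr .$$

The function $F_t$ is a mixture of the $G_s$, so it is a continuous, strictly increasing distribution function. Since $\Delta\le(1-\bar v)G$, we have $F_t\ge\gamma_tG$ with $\gamma_t=1-t(1-\bar v)$. By linearity, (8) and (9) hold for $\Delta$. We claim that

$$X_t\ge c\,\gamma_tY_t \tag{12}$$

in each of the following cases.

*Any score, $c=\rho$.* Almost everywhere,

$$\varphi(F_t)\ge\rho F_t\varphi'(F_t)\ge\rho\gamma_tG\varphi'(F_t).$$

Now use $G\ge rg$.

*A convex score, $c=2\rho$.* The function $\varphi'(F_t)$ is nonnegative and nondecreasing, so almost everywhere it is a positive mixture of indicators $1\{r>a\}$. By (9), $\int\Delta G\varphi'(F_t)\,dr\ge2Y_t$. Combine this with the preceding display.

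*A concave score, $c=2$.* The score is a nonnegative constant plus a positive mixture of the functions $\min(u,u_0)$. Since (12) is linear in $\varphi$ and trivial for constants, it suffices to treat $\min(u,u_0)$. With $a=F_t^{-1}(u_0)$, we have $\varphi(F_t(r))=F_t(r\wedge a)\ge\gamma_tG(r\wedge a)$ and $\varphi'(F_t(r))=1\{r<a\}$. Now use (8).

If $\Delta\not\equiv0$, then $\bar v<1$ and $\Delta>0$ on $(0,\infty)$. By (12), $X_t-c\bar vY_t\ge(1-\bar v/\gamma_t)X_t>0$ for $t<1$. If $\Delta\equiv0$, then (11) is strict, because $K_\delta<G$ on $(0,\infty)$ by $(I_1)$. In both cases $D(\delta)>D(0)$, and Lemma 1 gives consistency.

**Necessity.** Fix $f$ and suppose that $\theta(w)>1+\zeta/\kappa$. Since $w$ is continuous and $d\ge2$, there are linearly independent points $p_0,p_1$ with $w(p_0)>(1+\zeta/\kappa)w(p_1)$. Choose $u$ with $p_0'u=0$ and $p_1'u=1$.

Give $p_0$ probability $1-\epsilon$ and $p_1$ probability $\epsilon$. Then (4) reads $(1+\zeta/\kappa)w(p_1)<\bar w$, which holds for small $\epsilon$. It still holds when each point mass is spread uniformly over a small ball, and this design satisfies $(I_1)$. Theorem 2 gives inconsistency. By (3), this completes part (a).

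For (b) and (c), it remains to show that $\inf_f\zeta/\kappa\le2\rho$. Let $\varphi'$ be continuous and positive at $u_0\in(0,1)$. Let $U$ be uniform on $[-1,1]$ and let $Z$ be an independent standard normal variable. Take $e$ to be $U+\sigma Z$ with probability $u_0$ and $Z/\sigma$ otherwise. This law satisfies $(I_2)$.

As $\sigma\to0$, $g\to u_01_{[0,1)}$ in $L^2$ and pointwise off $r=1$, and $G\to u_0\min(r,1)$ locally uniformly. The measures $-dg$ and $-\frac12r\,d(g^2)$ have total masses $g(0)$ and $\frac12\int g^2$. They therefore converge weakly to point masses at 1 of sizes $u_0$ and $u_0^2/2$. Hence

$$\zeta\to u_0\varphi(u_0),\qquad\kappa\to\tfrac12u_0^2\varphi'(u_0).$$

Take the ratio, and then the infimum over $u_0$. ∎

*Proof of Proposition 1.* Suppose that $\check\beta_n\to\beta_0$ along a subsequence. By Theorem 2 we may also assume that $\tilde\beta_n-\beta_0\to\delta\ne0$. Put $s=x'\delta$ and $h=\varphi\circ K_\delta$. As in Lemma 1, the frozen dispersion at $\beta_0+b$, divided by $n$, converges uniformly to

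$$W(b)=E[w(x)\,h(|e-s|)\,|e-x'b|].$$

Since $h$ is nondecreasing and nonconstant, and $f>0$,

$$\frac d{dt}W(-t\delta)\Big|_{t=0}=\frac12E\Big[w(x)|s|\Big\{h\big(\big||e|-|s|\big|\big)-h\big(|e|+|s|\big)\Big\}\Big]<0.$$

For small fixed $t>0$, replacing $\check\beta_n$ by $\check\beta_n-t(\tilde\beta_n-\beta_0)$ thus lowers the frozen dispersion by an amount of order $n$. It raises the penalty by at most $tc_n\sum_k|\tilde\beta_{nk}-\beta_{0k}|/|\tilde\beta_{nk}|=O(\log n)$. This contradicts minimality. ∎

### Proof of Theorem 3

Let $\theta(w)\le3$. The proof of Theorem 1 shows that $0$ is the only minimizer of $D$. If $\bar w<\sup w$, then $3w>\bar w$ everywhere. Otherwise $w=\bar w$ almost surely. In both cases $A$ is positive definite.

Now assume $(I_4)$. We follow the U-process method of Sherman (1994). Put $L_n=(n+1)D_n$ and

$$h_\delta=w(x_1)\,|e_1-x_1'\delta|\;1\{|e_2-x_2'\delta|\le|e_1-x_1'\delta|\},$$

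so that $Eh_\delta=D(\delta)$. Let $U_n$ denote the average over ordered pairs of distinct observations. Ties change $L_n$ by $O(\max_i|z_i|)=o_P(n)$. Thus, uniformly on shrinking neighborhoods of $0$,

$$\Gamma_n(\delta):=\frac{L_n(\beta_0+\delta)-L_n(\beta_0)}{n(n-1)}=U_n(h_\delta-h_0)+o_P(1/n).$$

The class $\{h_\delta-h_0:|\delta|\le1\}$ is a fixed function times a semialgebraic family, so it is VC-subgraph. It has the envelope $2|x_1|+|x_2|+\min(|e_1|,|e_2|)$, which is square integrable because $\min(|e_1|,|e_2|)^2\le|e_1e_2|$. By dominated convergence, $h_\delta\to h_0$ in $L^2$.

Corollary 8 of Sherman (1994) concerns a Euclidean class of degenerate kernels with a square-integrable envelope, vanishing at $\delta=0$ and $L^2$-continuous there. It states that the second-order U-process is $o_P(1/n)$ uniformly on shrinking neighborhoods. The degenerate Hoeffding projections of our class satisfy these conditions. Hence

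$$\Gamma_n(\delta)=D(\delta)-D(0)+(P_n-P)(m_\delta-m_0)+o_P(1/n).$$

Here $P_n$ is the empirical measure. With $t=|e-x'\delta|$, and omitting a term that depends only on $\delta$,

$$m_\delta(x,e)=w(x)\,tK_\delta(t)-\int_0^t r\,E[wg_S(r)]\,dr .$$

Consider $tG_s(t)$ and $\int_0^trg_s\,dr=tG_s(t)-\int_0^tG_s\,dr$. Their partial derivatives in $(t,s)$ are continuous and, by (6), bounded by $2+sf(0)$. The derivatives in $s$ vanish at $s=0$. So $m_\delta$ is Lipschitz in $\delta$ with constant $O(1+|x|)$, and its gradient at $0$ is $-\psi$ when $e\ne0$.

The maximal inequality for Lipschitz classes (van der Vaart 1998, Example 19.7 and Corollary 19.35) gives $E\sup_{|\delta|\le t}|(P_n-P)(m_\delta-m_0)|=O(t/\sqrt n)$. Summing over dyadic shells and using Lemma 2, we obtain

$$\Gamma_n(\delta)\ge c|\delta|^2-O_P(1/n) \tag{13}$$

for some $c>0$, uniformly on shrinking neighborhoods. With Lemma 1, this makes $\tilde\beta_n$ $\sqrt n$-consistent.

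A Lipschitz class that is almost surely differentiable at $0$ has an empirical process that is asymptotically linear on $n^{-1/2}$-neighborhoods (van der Vaart 1998, Lemma 19.31). Thus, uniformly for bounded $u$,

$$n\Gamma_n(u/\sqrt n)=\tfrac12u'Au-u'n^{-1/2}\sum_i\psi(x_i,e_i)+o_P(1).$$

Minimizing gives the expansion. The factor in braces in $\psi$ tends to $w(x)>0$ as $|e|\to\infty$, so $E\psi\psi'$ is nonsingular by $(I_1)$.

Finally, let $b=g(1)\in(0,1]$. If $w(x)\ge\bar wb/4$, let $|e|\to\infty$. Otherwise take $|e|=1$, where the factor in braces is at most $2w(x)-\bar wb\le-\bar wb/2$. In both cases $\sup_e|\psi(x,e)|\ge\bar wb|x|/4$. ∎

### Proof of Theorem 4

We show that two separated parameter values are unlikely both to be nearly optimal. This is in the spirit of the isolation lemma of Mulmuley et al. (1987), although the proof is different. Fix $0<\alpha\le1/20$ and set

$$M=n^{6\alpha},\quad \ell=M/n^2,\quad \tau=n^\alpha\ell,\quad \vartheta(t)=\operatorname{sgn}(t)\min\{(|t|-3)_+,1\}.$$

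A *move* $m$ replaces one $y_i$ by $y_i+\ell$ or $y_i-\ell$, so there are $2n$ moves. Let $J_m(\beta)$ be the resulting change in $L_n(\beta)=\sum_iw_iR_i|z_i|$.

**Step 1: counting jumps.** We claim that, for some $c>0$ and with probability $1-O(n^{-2})$, the following hold for all $\beta,\beta^*\in\mathscr B$:

1. $\sum_m\vartheta(J_m(\beta))=O(M^{2/3})$.
2. At least $cM$ moves have $J_m(\beta)\le-6$.
3. If $|\beta_j-\beta_j^*|\ge\tau$, only $o(M)$ moves have both $J_m(\beta)>1$ and $J_m(\beta^*)>1$.

All three bounds are deterministic and uniform.

Take a grid of mesh $n^{-7}$ in $\mathscr B$. With probability $1-O(n^{-2})$ we have $\max_i|x_i|\le n^3$. Rounding $\beta$ to the grid then changes each residual by less than $\ell/(3n)$. At a grid point, write $r_i=|z_i|$, and call $i,k$ *close* if $|r_i-r_k|\le2\ell$. Given $x_i$, the density of $r_i$ is at most $2f(0)$.

Let $h$ be a kernel with $|h|\le1$ that vanishes unless its two arguments are close. For each integer $q\ge1$,

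$$E\Big|\sum_{i\ne k}(h_{ik}-Eh)\Big|^{2q}=O(M^q).$$

To see this, expand the power. A term vanishes if one of its pairs is disjoint from all the others, so the multigraph of a surviving term has at most $q$ components. A component with $v$ vertices has at most $n^v$ labelings. Integration along a spanning tree bounds its expectation by $O(\ell^{v-1})$, and $n^v\ell^{v-1}\le M$.

Next count the triples of distinct indices in which $i$ is close to $k$ at one grid point and to $k'$ at another, possibly the same. This count has bounded moments of all orders, since each component now has $v\ge3$ and $n^v\ell^{v-1}\le M^2/n\le1$.

By Markov's inequality with large $q$, we may assume that all such triple counts, and all the centered sums used below, are at most $M^{2/3}$ in absolute value. This holds simultaneously over all pairs of grid points. In particular, there are $O(M)$ close pairs at each grid point.

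Discard a close pair if it meets another close pair, if $\min(r_i,r_k)\le2\ell$, or if $|r_i-r_k|$ is within $\ell/n$ of $0$ or $\ell$. The last two counts have mean $o(1)$, so $O(M^{2/3})$ pairs are discarded. For a retained pair with $0<r_k-r_i<\ell$, exactly two moves exchange the ranks, and each has

$$J_m(\beta)=(w_i-w_k)r_i+O(n\ell).$$

Every other move outside the discarded pairs has $J_m(\beta)=O(n\ell)=o(1)$.

For claim 1, take $h_{ik}=\vartheta((w_i-w_k)r_i)\,1\{0<r_k-r_i<\ell\}$. The sum in the claim is $2\sum_{i\ne k}h_{ik}+O(M^{2/3})$. The densities $g_s$ have uniformly bounded variation, so

$$Eh=\ell\,E\int\vartheta((w_1-w_2)r)\,g_{S_1}(r)\,g_{S_2}(r)\,dr+O(\ell^2)=O(\ell^2).$$

The main term vanishes on exchanging the labels 1 and 2, because $\vartheta$ is odd.

For claim 2, take $h_{ik}=1\{(w_i-w_k)r_i\le-7,\ 0<r_k-r_i<\ell\}$. For some $b,T>0$, the event $\{w_2-w_1\ge b,\ |x_1|\vee|x_2|\le T\}$ has positive probability. On it, both conditional densities are bounded below on $[7/b,7/b+2]$, uniformly in $\beta$. Hence $Eh$ is at least a constant times $\ell$.

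For claim 3, the triple bound leaves only pairs that are close at both grid points. Closeness means $|z_1-\sigma z_2|\le2\ell$ for a sign $\sigma$.

- If the two signs differ, then given the predictors, $(e_1,e_2)$ lies in a set of area $O(\ell^2)$.
- If they agree, then $|(x_1-\sigma x_2)'u|\le4\ell$, where $u$ is the difference of the grid points and $|u_j|\ge\tau/2$. This confines $x_{1j}$ to an interval of length $16n^{-\alpha}$. By conditional atomlessness and dominated convergence, that has probability $o(1)$ uniformly. Given the predictors, closeness still has probability $O(\ell)$.

The expected number of such pairs is therefore $o(M)$, which proves claim 3.

**Step 2: isolation.** Let $\pi:\mathscr B\to[0,\infty]$ be deterministic, lower semicontinuous and not identically infinite. Put $Y=\min(L_n+\pi)$. Let $\mathcal T$ be the event that $L_n+\pi\le Y+2$ at two points whose $j$th coordinates differ by at least $\tau$. We claim that, uniformly in $\pi$,

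$$P(\mathcal T)=O(M^{-1/3}). \tag{14}$$

Let $\partial_mY$ be the change in $Y$ under the move $m$, and put $Z=\sum_m\vartheta(\partial_mY)$. Shifting one error by $\ell$ changes the law of the data by $O(\ell)$ in total variation. Since $\vartheta$ is odd, the expectations for two opposite moves cancel up to $O(\ell)$. Thus $EZ=O(n\ell)=o(1)$.

For every $\beta$,

$$\partial_mY\le J_m(\beta)+\{L_n(\beta)+\pi(\beta)-Y\}.$$

Work on the event of Step 1. Taking $\beta$ to be a minimizer, claim 1 gives $Z\le O(M^{2/3})$. If $\mathcal T$ occurs at the points $\beta,\beta^*$, then $\partial_mY\le\min\{J_m(\beta),J_m(\beta^*)\}+2$. By claims 2 and 3, at least $cM$ terms of $Z$ then equal $-1$, and only $o(M)$ are positive.

Since $|Z|\le2n$ always, we get $EZ\le O(M^{2/3})-\frac c2M\,P(\mathcal T)$. This proves (14).

**Step 3: comparing slices.** Suppose that $\pi$ does not depend on $\beta_j$. Put $N=\lceil n^\alpha\rceil$ and

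$$\Pi(t)=\min_{\beta_j=t}(L_n+\pi),\qquad \mathcal E_k=\{\Pi(l\tau)\ge\Pi(k\tau)-1\text{ for all integers }l\text{ with }|l-k|\le N\}.$$

The event $\mathcal E_k$ is $\mathcal E_0$ applied to the responses $y_i-k\tau x_{ij}$. A total variation bound gives $P(\mathcal E_k)\ge P(\mathcal E_0)-O(nN\tau)$ for $1\le k\le N$.

For distinct $k,l\in\{1,\dots,N\}$, the event $\mathcal E_k\cap\mathcal E_l$ forces $|\Pi(k\tau)-\Pi(l\tau)|\le1$. Applying (14), with the penalty set to infinity off these two slices, bounds its probability by $O(M^{-1/3})$. Bonferroni's inequality now yields, uniformly in $\pi$,

$$P(\mathcal E_0)\le\frac1N+O(nN\tau)+O(NM^{-1/3})=O(n^{-\alpha}). \tag{15}$$

**Step 4: part (a).** Choose $\alpha<\epsilon/8$ and $\pi(\beta)=n(n+1)\sum_{k\ne j}\lambda_k|\beta_k|$. On $|\beta_j|\le N\tau$, the $j$th penalty term in $(n+1)Q$ is $O(\lambda_jn^{8\alpha})=o(1)$. For large $n$, $\hat\beta_{nj}=0$ therefore implies $\mathcal E_0$, and (15) applies.

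**Step 5: part (b).** Take $\alpha=1/20$, $\mathcal S=\{k:\beta_{0k}\ne0\}$ and $b_n=\log n/\sqrt n$. We have $D_n(\hat\beta_n)\le Q(\tilde\beta_n)\le D_n(\beta_0)+d\log n$. By Lemma 1 and (13), both $\hat\beta_n$ and $\tilde\beta_n$ lie within $b_n$ of $\beta_0$ with probability tending to one. The nonsingular limit in Theorem 3 gives $\lambda_j=O_P(b_n)$, so $\lambda_jn^{8\alpha}\to0$ in probability.

For $k\in\mathcal S$, the slope $n(n+1)\lambda_k$ then lies in a deterministic interval of length $O(nb_n\log n)$. Cover these intervals by grids of mesh $1/(4db_n)$. This gives $O(\log^{3d}n)$ deterministic slope vectors $\gamma$. For each, define $\pi_\gamma(\beta)=\sum_{k\in\mathcal S}\gamma_k|\beta_k|$ on

$$\{\beta:\ |\beta_k-\beta_{0k}|\le b_n\text{ for }k\in\mathcal S,\quad \beta_k=0\text{ for }k\notin\mathcal S\cup\{j\}\},$$

and $\pi_\gamma=\infty$ elsewhere.

For the nearest $\gamma$, the difference between $\pi_\gamma$ and the actual penalty on the coordinates in $\mathcal S$ varies by at most $1/2$ on this set. Hence, outside an event of vanishing probability, if $\hat\beta_{nk}=0$ for all $k\notin\mathcal S$, then $\mathcal E_0$ occurs for some $\pi_\gamma$. By (15), this has probability $O(n^{-\alpha}\log^{3d}n)\to0$. ∎
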